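# REMOVING MANN'S STEP FROM THE TSENG–MANN–YAMADA METHOD CAN COST DOUBLY EXPONENTIALLY MANY ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong and Tian find a common solution of a monotone $L$-Lipschitz variational inequality and a fixed point problem by combining Tseng's method, a line search, Mann's averaging and Yamada's step. We study their algorithm without the averaging, for nonexpansive mappings. Strong convergence survives if the weights also have bounded variation, but the speed does not. With Halpern's anchoring and weights $1/(n+2)$, the smallest residual among the first $N$ iterates is $O(N^{-1/2})$ when averaging is used. Without it, the worst-case order over all dimensions is exactly $(\log N)^{-1/2}$ if $0<\gamma L\le\mu$ and exactly $(\log\log N)^{-1/2}$ if $\gamma L>\mu$. Here $\gamma$ is the first trial step and $\mu$ is the tolerance of the line search. The second order is attained by linear problems of dimension $O(\log\log N)$. Both lower bounds hold for every nonincreasing sequence of weights tending to zero.

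**Keywords.** Fixed point problem; Halpern iteration; Line search; Lower bound; Tseng extragradient method; Variational inequality problem.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be monotone and $L$-Lipschitz continuous. We write $VI(C,A)$ for the set of points $x^*\in C$ satisfying
$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
Given a mapping $U:H\to H$, we look for a point of $S:=Fix(U)\cap VI(C,A)$.

Each of the two problems has a classical method. For (1.1), Tseng [16] modified Korpelevich's extragradient step [8] to
$$y_n=P_C(x_n-\lambda_nAx_n),\qquad z_n=y_n-\lambda_n(Ay_n-Ax_n).\tag{1.2}$$
For a nonexpansive $U$, Yamada [19] introduced the strongly convergent iteration
$$x_{n+1}=(I-\tau\alpha_nF)Ux_n,\tag{1.3}$$
where $F$ is strongly monotone and Lipschitz continuous. The choice $Fx=x-u$, $\tau=1$ gives Halpern's iteration [5, 17]. If moreover $x_0=u$ and $\alpha_n=1/(n+2)$, then $\|x_n-Ux_n\|=O(1/n)$ [10]. Anchored extragradient methods for a single monotone operator also have polynomial residual rates [2, 3, 20].

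Tong and Tian [15] joined (1.2) and (1.3) through a Mann step:
$$t_n=(1-\beta_n)z_n+\beta_nUz_n,\qquad x_{n+1}=(I-\tau\alpha_nF)t_n.\tag{1.4}$$
They choose $\lambda_n$ by backtracking from a trial step $\gamma$, with a tolerance $\mu\in(0,1)$. Their strong convergence theorem covers quasi-nonexpansive $U$ with $I-U$ demiclosed at zero, and it requires $\beta_n\in[a,b]\subset(0,1)$. The related methods in [9, 11] use averaging as well.

For nonexpansive $U$, neither (1.2) nor (1.3) needs averaging. Can one then take $\beta_n\equiv1$? Iiduka and Takahashi [6] do without averaging when $A$ is inverse strongly monotone and (1.2) is replaced by a projected gradient step, which is nonexpansive. The extragradient step need not be nonexpansive [4]. The closest result that we know is due to Zeng and Yao [21]. They prove strong convergence of an unaveraged Halpern–Korpelevich scheme under the assumption that its iterates satisfy $\|x_{n+1}-x_n\|\to0$.

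We show that $\beta_n\equiv1$ is admissible in (1.4) for nonexpansive $U$, with no assumption on the iterates, provided that $\sum|\alpha_{n+1}-\alpha_n|<\infty$ (Theorem 3.1). Our main result is the exact price of this simplification. Define the residual
$$r(x):=\|x-Ux\|+\|x-P_C(x-\gamma Ax)\|.$$
Take $Fx=x-u$, $\tau=1$ and $\alpha_n=1/(n+2)$, and suppose that $x_0$ and $u$ lie within distance one of $P_Su$. Fix $L>0$ and the line search parameters. The worst case over all such problems, in all dimensions, is as follows.

| Method | $\min_{n\le N}r(x_n)$ | Iterations to reach $r\le\varepsilon$ |
|---|---|---|
| $\beta_n\in[a,b]\subset(0,1)$ | $O(N^{-1/2})$ | $O(\varepsilon^{-2})$ |
| $\beta_n\equiv1$, $\gamma L\le\mu$ | $\Theta((\log N)^{-1/2})$ | $\exp\Theta(\varepsilon^{-2})$ |
| $\beta_n\equiv1$, $\gamma L>\mu$ | $\Theta((\log\log N)^{-1/2})$ | $\exp\exp\Theta(\varepsilon^{-2})$ |

The first row follows easily from estimates in [15] (Remark 3.1). The other two are Corollary 4.1. When $\gamma L\le\mu$, the first trial step is always accepted. Thus omitting Mann's step costs one exponential, and it costs a second as soon as the line search is able to backtrack.

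Section 2 collects the tools that we quote. Section 3 proves convergence and the upper bounds. Section 4 constructs the examples that attain them.

## 2. PRELIMINARIES

We denote by $P_C$ the metric projection onto $C$ and by $N_C$ the normal cone operator of $C$.

**Lemma 2.1.** [12] *If $A:H\to H$ is monotone and Lipschitz continuous, then $B:=A+N_C$ is maximal monotone and $B^{-1}(0)=VI(C,A)$.*

**Lemma 2.2.** [15, (3.5)] *Let $F$ be $\eta$-strongly monotone and $L_F$-Lipschitz continuous, and let $0<\tau<2\eta/L_F^2$. Put $h=\frac12\tau(2\eta-\tau L_F^2)\in(0,\frac12]$. Then $I-\tau\alpha F$ is $(1-h\alpha)$-Lipschitz continuous for every $\alpha\in(0,1)$.*

**Lemma 2.3.** [18] *Suppose that $a_n,c_n\ge0$, $\theta_n\in(0,1)$ and*
$$a_{n+1}\le(1-\theta_n)a_n+\theta_nb_n+c_n.$$
*If $\sum\theta_n=\infty$, $\sum c_n<\infty$ and $\limsup b_n\le\varepsilon$ for some $\varepsilon\ge0$, then $\limsup a_n\le\varepsilon$.*

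The cited lemma is the case $\varepsilon=0$. The general case follows by applying it to $\max\{a_n-\varepsilon,0\}$.

**Lemma 2.4.** [14] *Let $\kappa>0$, and let finitely many triples $(w_i,g_i,\psi_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ satisfy*
$$\psi_i-\psi_j+\langle g_j,w_j-w_i\rangle\ge\frac1{2\kappa}\|g_i-g_j\|^2,\quad\forall i,j.\tag{2.1}$$
*Then there is a convex function $\psi$ on $\mathbb R^d$ with $\kappa$-Lipschitz gradient such that $\psi(w_i)=\psi_i$ and $\nabla\psi(w_i)=g_i$ for all $i$.*

Our bounds involve two partitions of $[0,\infty)$:

- $I_0=[0,4)$ and $I_k=[2^{2^k},2^{2^{k+1}})$ for $k\ge1$;
- $J_0=[0,2)$ and $J_k=[2^k,2^{k+1})$ for $k\ge1$.

## 3. MAIN RESULTS

From now on, $A:H\to H$ is monotone and $L$-Lipschitz continuous with $L>0$, the mapping $U:H\to H$ is nonexpansive, and $S\ne\emptyset$. The operator $F$ and the number $\tau$ are as in Lemma 2.2. We denote by $p$ the unique point of $VI(S,F)$. The method of [15] with $\beta_n\equiv1$ reads as follows.

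**Algorithm 3.1.**

**Step 1:** Fix $\gamma>0$, $l,\mu\in(0,1)$, $\{\alpha_n\}\subset(0,1)$ and $x_0\in H$.

**Step 2:** Let $\lambda_n$ be the first $\lambda$ among $\gamma,\gamma l,\gamma l^2,\dots$ for which $y=P_C(x_n-\lambda Ax_n)$ satisfies
$$\lambda\|Ax_n-Ay\|\le\mu\|x_n-y\|.\tag{3.1}$$

**Step 3:** Define $y_n,z_n$ by (1.2), and put $t_n=Uz_n$.

**Step 4:** Put $x_{n+1}=(I-\tau\alpha_nF)t_n$, increase $n$ by one and go to Step 2.

Every $\lambda\le\mu/L$ passes (3.1). Hence $\lambda_*:=\min\{\gamma,\mu l/L\}\le\lambda_n\le\gamma$, and $\lambda_n\equiv\gamma$ if $\gamma L\le\mu$. We write
$$\nu=1-\mu^2,\qquad d_n=\|x_n-y_n\|,\qquad v_n=\frac{x_n-z_n}{\lambda_n},\qquad\varphi_n(q)=\|t_n-q\|^2-\|x_n-q\|^2.$$
Note that $\varphi_n$ is an affine function of $q$. In this section, $K$ and the constants in $O(\cdot)$ depend only on $\gamma,l,\mu,L$. The value of $K$ may change from line to line.

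**Lemma 3.1.** *We have $v_n\in By_n$, $\|x_n-z_n\|\le2d_n$ and*
$$r(x_n)\le\|x_n-Uz_n\|+Kd_n,\tag{3.2}$$
$$\|z_n-q\|^2\le\|x_n-q\|^2-\nu d_n^2+2\lambda_n\langle v_n,q-y_n\rangle,\quad\forall q\in H.\tag{3.3}$$
*In particular, $\varphi_n(p)\le-\nu d_n^2$. If $\lambda_n=\lambda_m$, then*
$$\|t_n-t_m\|^2\le\|x_n-x_m\|^2-\frac\nu2d_n^2+\frac8\nu d_m^2.\tag{3.4}$$

*Proof.* The definition of $y_n$ gives $v_n-Ay_n\in N_C(y_n)$, and (3.1) gives $\|z_n-y_n\|\le\mu d_n$. This proves the first two assertions. It also shows that $y_n=P_C(y_n-\gamma Ay_n+\gamma v_n)$, so
$$\|x_n-P_C(x_n-\gamma Ax_n)\|\le(2+\gamma L)d_n+\gamma\|v_n\|\le Kd_n.$$
Together with $\|Ux_n-Uz_n\|\le2d_n$, this yields (3.2).

Inequality (3.3) follows from the identity
$$\|z-q\|^2-\|x-q\|^2=\|z-y\|^2-\|x-y\|^2+2\langle x-z,q-y\rangle.$$
For $q=p$, the last term of (3.3) is nonpositive because $0\in Bp$. Since $\|t_n-p\|\le\|z_n-p\|$, we get $\varphi_n(p)\le-\nu d_n^2$.

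Finally, let $\lambda_n=\lambda_m$. Apply the identity to $x=x_n-x_m$, $y=y_n-y_m$, $z=z_n-z_m$ and $q=0$. The inner product is nonpositive by the monotonicity of $B$. Therefore
$$\|z_n-z_m\|^2-\|x_n-x_m\|^2\le\mu^2(d_n+d_m)^2-(d_n-d_m)^2\le-\nu d_n^2+4d_nd_m.$$
Young's inequality and the nonexpansiveness of $U$ give (3.4). □

Without Mann's step, the estimate for $\varphi_n(p)$ contains no term that controls $\|z_n-Uz_n\|$. We use averages of the iterates in its place. This idea comes from Baillon's ergodic theorem [1]. Means were applied to Halpern's iteration in [13].

**Lemma 3.2.** *Suppose that $\|x_n-p\|\le R$ for all $n$. Given $j\ge0$ and $M\ge1$, put*
$$q=\frac1M\sum_{m=j}^{j+M-1}x_m,\qquad\delta=\frac RM+\frac1M\sum_{m=j}^{j+M-1}\big(d_m+\|x_{m+1}-t_m\|\big).$$
*Then*

(i) $\|Ux-q\|^2-\|x-q\|^2\le4(R+\|x-p\|)\delta$ *for all $x\in H$;*

(ii) $\langle v,q-y\rangle\le K(R+\|y-p\|+\|v\|)\delta$ *whenever $v\in By$;*

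(iii) $\varphi_n(q)+\nu d_n^2\le KR\delta$ *for all $n\ge0$.*

*Proof.* Let $D=R+\|x-p\|$. All the distances $\|Ux-x_m\|$ and $\|x-x_m\|$ are at most $D$, and
$$\|Ux-x_{m+1}\|\le\|x-x_m\|+2d_m+\|x_{m+1}-t_m\|.$$
Hence
$$\|Ux-x_{m+1}\|^2-\|x-x_m\|^2\le4D\big(d_m+\|x_{m+1}-t_m\|\big).$$
Sum over $m$. Replacing $x_{m+1}$ by $x_m$ on the left changes the sum by at most $2D\|x_j-x_{j+M}\|\le4DR$. Since the left side of (i) is affine in $q$, (i) follows.

By Lemma 3.1, $\|z_m-p\|\le R$ and $d_m\le R/\sqrt\nu$. Thus $\|y_m-p\|+\|v_m\|\le KR$. The monotonicity of $B$ gives
$$\langle v,x_m-y\rangle\le\|v\|d_m+\langle v_m,y_m-y\rangle\le\Big(\|v\|+\frac2{\lambda_*}\|y_m-y\|\Big)d_m,$$
and averaging proves (ii). For (iii), add (3.3) to (i) with $x=z_n$, and use (ii) with $(y,v)=(y_n,v_n)$. □

**Theorem 3.1.** *If $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$, then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $p$.*

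*Proof.* Lemmas 2.2 and 3.1 give $\|x_{n+1}-p\|\le(1-h\alpha_n)\|x_n-p\|+\tau\alpha_n\|Fp\|$. So $\{x_n\}$ and $\{t_n\}$ are bounded, and $x_{n+1}-t_n\to0$. Put $a_n=\|x_n-p\|^2$ and $b_n=-2\tau\langle Fp,x_{n+1}-p\rangle$. The same lemmas and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ give
$$a_{n+1}\le(1-h\alpha_n)a_n+\alpha_nb_n-\frac\nu2d_n^2.\tag{3.5}$$
Summing (3.5) over $j\le n<j+M$ and using the Cauchy–Schwarz inequality, we see that the number $\delta$ of Lemma 3.2 tends to zero as $\min\{j,M\}\to\infty$.

Let $\bar q$ be a weak limit of averages $q$ along which $\min\{j,M\}\to\infty$. Lemma 3.2(i) with $x=\bar q$ gives $U\bar q=\bar q$. Lemma 3.2(ii) and the maximality of $B$ give $0\in B\bar q$. Thus $\bar q\in S$ and $\langle Fp,\bar q-p\rangle\ge0$. By weak compactness, for each $\varepsilon>0$ there is therefore an $M$ such that
$$\bar b_n:=\frac1M\sum_{i=0}^{M-1}b_{n+i}\le\varepsilon,\quad\forall n\ge M.$$

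Let $g_n=c+\sum_{i=0}^{M-1}\frac{M-1-i}Mb_{n+i}$, where $c$ is chosen so that $g_n\ge0$ for all $n$. Then $G:=\sup g_n<\infty$ and $b_n=\bar b_n+g_n-g_{n+1}$. By (3.5), the numbers $a_n'=a_n+\alpha_ng_n$ satisfy
$$a_{n+1}'\le(1-h\alpha_n)a_n'+\alpha_n(\varepsilon+hG\alpha_n)+G|\alpha_{n+1}-\alpha_n|,\quad\forall n\ge M.$$
Lemma 2.3 gives $\limsup a_n\le\varepsilon/h$, and $\varepsilon$ is arbitrary. □

We turn to the rates. The next proof compares the iterates at widely separated times by means of a bounded energy, in the spirit of [7].

**Theorem 3.2.** *Let $Fx=x-u$, $\tau=1$ and $\alpha_n=1/(n+2)$, so that $p=P_Su$. Put $R=\max\{\|x_0-p\|,\|u-p\|\}$. Then*
$$\sum_{k\ge0}\ \max_{n\in I_k}r(x_n)^2\le KR^2.\tag{3.6}$$
*If $\gamma L\le\mu$, then also*
$$\sum_{k\ge0}\ \max_{n\in J_k}r(x_n)^2\le KR^2.\tag{3.7}$$

*Proof.* The case $R=0$ is trivial. After translating and scaling, we may assume that $u=0$ and $R=1$. Then $x_n$ and $t_n$ lie within distance one of $p$, their norms are at most $2$, and $r(x_n)\le K$. Also $(n+2)x_{n+1}=(n+1)t_n$. Put
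$$b_n=\frac{n+1}{n+2}\|t_n\|^2,\qquad E_N=\frac1N\sum_{n<N}b_n,\qquad D_N=\frac1N\sum_{n<N}(n+1)d_n^2.$$
Then $\|x_{n+1}\|^2\le b_n\le4$. Expanding the squares shows that
$$(n+1)\|t_n-q\|^2=(n+2)\|x_{n+1}-q\|^2-\|q\|^2+b_n.$$
Summing over $n<N$, we obtain, for $\|q\|\le2$,
$$\frac1N\sum_{n<N}(n+1)\varphi_n(q)=\|x_N-q\|^2-\|q\|^2+E_N+O(1/N).\tag{3.8}$$
The choice $q=p$ gives $D_N=O(1)$. Hence $\sum_{m\in J_k}d_m^2=O(1)$ for each $k$, and so $\sum_{m\le M}d_m=O(\sqrt M)$.

We first prove (3.6). Let $M\ge N^4$ and $q=\frac1M\sum_{m=1}^Mx_m$. Then $\|q\|^2\le E_M$. Since $\|x_{m+1}-t_m\|\le2/(m+2)$, Lemma 3.2(iii) gives
$$\varphi_n(q)+\nu d_n^2\le KM^{-1/2}\le KN^{-2},\quad\forall n.$$
Inserting this into (3.8) gives $\|x_N-q\|^2\le E_M-E_N+K/N$. Using it again with $n=N$ gives a bound of the same form for $\|t_N-q\|^2+\nu d_N^2$. By (3.2),
$$r(x_N)^2\le K(E_M-E_N+K/N).$$
Let $N_k$ maximize $r(x_n)$ over $n\in I_k$. For $k\ge1$ we may take $N=N_k$ and $M=N_{k+3}$. The differences $E_{N_{k+3}}-E_{N_k}$ telescope, and (3.6) follows.

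Now let $\gamma L\le\mu$. We claim that
$$\sum_{n\ge0}d_n^2=O(1).\tag{3.9}$$
Inequality (3.4) holds for all $n,m$ and can be written as
$$\varphi_n(t_m)+\varphi_m(x_n)\le-\frac\nu2d_n^2+\frac8\nu d_m^2.\tag{3.10}$$
Fix an integer $s\ge32/\nu^2$ and let $M=M(N):=s(N+1)-1$. The weights $w_{N,n}=\frac{2(n+1)}{N(N+1)}$, $0\le n<N$, have sum one. Put
$$\xi=\sum_{n<N}w_{N,n}x_n,\qquad\zeta=\sum_{m<M}w_{M,m}t_m,\qquad E_N'=\sum_{n<N}w_{N,n}b_n.$$
By convexity, $\|\xi\|^2\le E_N'+O(1/N)$ and $\|\zeta\|^2\le E_M'+O(1/M)$.

Multiply (3.10) by $\frac{N+1}2w_{N,n}w_{M,m}$ and sum over $n$ and $m$. Because the functions $\varphi_n$ are affine, we can apply (3.8) to the pairs $(N,\zeta)$ and $(M,\xi)$. Dropping the two squared distances, we obtain
$$\frac\nu2D_N\le\frac\nu4D_M+(E_M'-E_N)+\frac1s(E_N'-E_M)+O(1/N).\tag{3.11}$$

Each of the sequences $G=D$, $G=E'$ and $G=-E$ is bounded and satisfies $G_{m+1}\ge G_m-K/m$. Consequently,
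$$\frac{G_{M(N)}}N\le\sum_{M(N)\le m<M(N+1)}\frac{G_m}m+O(N^{-2}).$$
It follows that $\sum_{N\le P}G_{M(N)}/N\le\sum_{N\le P}G_N/N+O(1)$, uniformly in $P$. Dividing (3.11) by $N$ and summing therefore gives
$$\frac\nu4\sum_{N\le P}\frac{D_N}N\le\Big(1+\frac1s\Big)\sum_{N\le P}\frac{E_N'-E_N}N+O(1).$$
The identities $E_{N+1}-E_N=\frac{b_N-E_N}{N+1}$ and $E_{N+1}'-E_N'=\frac{2(b_N-E_N')}{N+2}$ imply
$$\frac{E_N'-E_N}N=(E_{N+1}-E_N)-\frac12(E_{N+1}'-E_N')+O(N^{-2}).$$
So the last sum is $O(1)$. Since $\sum_ND_N/N\ge\sum_nd_n^2$, this proves (3.9).

It remains to deduce (3.7). Put $Y_n=(n+2)\|x_{n+1}-x_n\|$. We have
$$(n+3)(x_{n+2}-x_{n+1})=(n+2)(t_{n+1}-t_n)+\frac{t_n}{n+2}.$$
Thus (3.4) gives
$$Y_{n+1}\le\Big(Y_n^2+\frac8\nu(n+2)^2d_n^2\Big)^{1/2}+\frac2{n+2}.$$
By induction, $Y_n\le\big(\frac8\nu\sum_{j<n}(j+2)^2d_j^2\big)^{1/2}+K\log(n+2)$. By (3.2), it follows that
$$\max_{n\in J_k}r(x_n)^2\le K4^{-k}\Big((k+1)^2+\sum_{j<2^{k+1}}(j+2)^2d_j^2\Big).$$
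Summing over $k$ and using (3.9), we obtain (3.7). □

**Remark 3.1.** Suppose that Mann's step is kept, with $\beta_n\in[a,b]\subset(0,1)$ and the other data as in Theorem 3.2. Inequalities (3.2) and (3.8) of [15] give $\varphi_n(p)\le-\nu d_n^2-a(1-b)\|z_n-Uz_n\|^2$. Our (3.2) then gives $\varphi_n(p)\le-c\,r(x_n)^2$ for some $c>0$. Our identity (3.8) uses only Step 4 and the bounds on $x_n$ and $t_n$, so it remains valid. Hence $\sum_{n<N}(n+1)r(x_n)^2=O(NR^2)$, with a constant that also depends on $a,b$. This is the first row of the table.

## 4. THE WORST-CASE EXAMPLES

We now show that (3.6) and (3.7) are sharp: the residuals can dominate any prescribed square-summable sequence on the corresponding intervals. All our examples have $C=H$. In that case (1.2) coincides with Korpelevich's step, so they apply to that step too.

In this section $Fx=x-u$, $\tau=1$, and $R$ is defined as in Theorem 3.2. The weights $\{\alpha_n\}\subset(0,1)$ form an arbitrary nonincreasing sequence tending to zero. Constants may now depend on this sequence as well. Put
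$$\pi_{n,j}=\prod_{i=n-j}^{n-1}(1-\alpha_i)\quad(0\le j\le n),\qquad\pi_{n,j}=0\quad(j>n),$$
$$p_{n,j}=\pi_{n,j}-\pi_{n,j+1},\qquad T_n=\sum_{j\ge1}\pi_{n,j}=\sum_jj\,p_{n,j}.$$
The numbers $p_{n,j}$ are nonnegative with sum one, and $p_{n,j}=\alpha_{n-j-1}\pi_{n,j}$ for $j<n$. For $\alpha_n=1/(n+2)$ we have $2T_n=n$.

If $x_0=u$ and $x_{n+1}=\alpha_nu+(1-\alpha_n)W_nx_n$ with linear maps $W_n$, then
$$x_n=\sum_{j=0}^np_{n,j}\,W_{n-1}\cdots W_{n-j}\,u.\tag{4.1}$$

**Lemma 4.1.** *The sequence $\{T_n\}$ is nondecreasing and tends to infinity. Moreover, $T_n\le n$, $T_{n+1}=(1-\alpha_n)(T_n+1)$ and*
$$\sum_{j<m}p_{n,j}=1-\pi_{n,m}\le\frac m{T_n+1},\quad m=1,2,\dots.\tag{4.2}$$

*Proof.* For fixed $j$, the numbers $\pi_{n,j}$ are nondecreasing in $n$ and tend to one. Also $\pi_{n+1,j+1}=(1-\alpha_n)\pi_{n,j}$. These facts give everything except (4.2). Since the weights are nonincreasing, $\pi_{n,i+j}\le\pi_{n,i}\pi_{n,j}$. Hence
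$$T_n+1\le m\sum_{i\ge0}\pi_{n,m}^i=\frac m{1-\pi_{n,m}}.\qquad\square$$

Let $\{\varepsilon_k\}_{k\ge0}$ be a nonnegative square-summable sequence with norm $\|\varepsilon\|_2$. No constant below depends on it. We make two reductions in both constructions.

First, replacing $A$ by $\gamma A$ and $L$ by $\gamma L$, we may assume that $\gamma=1$.

Second, it suffices to treat the intervals with $k\ge k_0$, for a constant $k_0$. Indeed, the other intervals contain $2T_n$ for only a fixed finite set of indices $n$. Add one coordinate on which $A=U=0$ and $x_0=u=K\|\varepsilon\|_2$. It does not affect the line search. Its residual is $K\|\varepsilon\|_2$ at time $0$ and $\alpha_{n-1}K\|\varepsilon\|_2$ at time $n\ge1$. For large $K$, it takes care of those indices.

**Theorem 4.1.** *Let $\gamma L>\mu$. There are a separable Hilbert space $H=C$, a skew-adjoint linear operator $A$ with $\|A\|\le L$, a linear operator $U$ with $\|U\|\le1$, and a point $x_0=u$ with the following properties. We have $S=\{0\}$ and $R\le K\|\varepsilon\|_2$, and Algorithm 3.1 satisfies*
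$$\|x_n-Ux_n\|\ge\varepsilon_k\quad\text{whenever }2T_n\in I_k.$$
*If only $m$ of the numbers $\varepsilon_k$ are nonzero, one can take $\dim H\le14m+1$.*

*Proof.* We use two kinds of blocks, each depending on a small parameter $\omega>0$. The first makes the line search alternate between two steps. In the second, this alternation resonates with an eigenvalue of $U$ near $-1$. The resonance lasts while $\omega^{-1}\ll T_n\ll\omega^{-2}$.

Choose $\kappa\in(\mu,\min\{1,L,\mu/l\})$ so close to $\mu$ that
$$s_*:=\frac{\mu}{\kappa\sqrt{\kappa^2-\mu^2}}\ge1.$$
Put
$$g=\frac{1-l}2,\qquad h=s_*-\frac{1+l}2>0,\qquad\chi=1-(1+h)^2\omega^2.$$
We always take $\omega\le\kappa$ small enough that $\chi>0$.

Our operator $A$ will be skew-adjoint with $\|A\|\le\kappa$. The test (3.1) then reads $\lambda\|A^2x_n\|\le\mu\|Ax_n\|$, and $\lambda=l$ always passes it. Put
$$Q(x)=\|A^2x\|^2-\mu^2\|Ax\|^2.$$
Then $\lambda_n=1$ if $Q(x_n)\le0$, and $\lambda_n=l$ otherwise. The form $Q$ is additive over orthogonal blocks of $A$. Moreover, $z_n=V_{\lambda_n}x_n$, where $V_\lambda=I-\lambda A+\lambda^2A^2$ satisfies
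$$\|V_\lambda x\|^2=\|x\|^2-\lambda^2\|Ax\|^2+\lambda^4\|A^2x\|^2\le\|x\|^2.$$
We first study each block under an arbitrary sequence of steps $\lambda_n\in\{1,l\}$.

*The switching block.* On $\mathbb R^4$, take $x_0=u=e_1$ and
$$Ae_1=-\omega e_2,\quad Ae_2=\omega e_1,\quad Ae_3=\kappa e_4,\quad Ae_4=-\kappa e_3,$$
$$Ue_1=\cos(h\omega)e_1+\sin(h\omega)e_3,\quad Ue_2=-\sin(h\omega)e_1+\cos(h\omega)e_3,\quad Ue_3=Ue_4=0.$$
Then $\|U\|=1$, $UV_\lambda e_3=0$ and $UV_\lambda e_1=a_\lambda e_1+b_\lambda e_3$, where
$$a_\lambda=(1-\lambda^2\omega^2)\cos(h\omega)-\lambda\omega\sin(h\omega)\ge\chi,$$
$$b_\lambda=(1-\lambda^2\omega^2)\sin(h\omega)+\lambda\omega\cos(h\omega).$$
For $n\ge1$, the iterate is therefore $x_n=\sigma_n(e_1+\omega s_ne_3)$, where $\sigma_0=1$ and
$$\sigma_n=\alpha_{n-1}+(1-\alpha_{n-1})a_{\lambda_{n-1}}\sigma_{n-1},\qquad s_n=\Big(1-\frac{\alpha_{n-1}}{\sigma_n}\Big)\frac{b_{\lambda_{n-1}}}{\omega a_{\lambda_{n-1}}}.$$
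Applying (4.1) to the recursion for $\sigma_n$ gives
$$\sigma_n\ge\sum_jp_{n,j}\chi^j.\tag{4.3}$$

Let $M$ be a positive integer. If $\pi_{n,M}\ge\frac12$ and $\chi^M\ge\frac12$, the first $M$ terms of (4.3) give $\sigma_n\ge M\alpha_{n-1}/4$. Also $b_\lambda/(\omega a_\lambda)\to h+\lambda$ as $\omega\to0$. Hence $s_n-(h+\lambda_{n-1})$ tends to zero as $n\to\infty$ and $\omega\to0$ jointly, uniformly over all step sequences.

A direct calculation gives
$$Q(x_n)=\sigma_n^2\omega^2\Big[\omega^2+\mu^2\Big(\frac{s_n^2}{s_*^2}-1\Big)\Big],$$
and $0<h+l<s_*<h+1$. Consequently, there are constants $c_0,\omega_0>0$ and $n_0\ge1$ such that, for $\omega\le\omega_0$ and $n\ge n_0$,
$$Q(x_n)\ge c_0\omega^2\sigma_n^2\ \text{ if }\lambda_{n-1}=1,\qquad Q(x_n)\le-c_0\omega^2\sigma_n^2\ \text{ if }\lambda_{n-1}=l.\tag{4.4}$$

*The resonant block.* On $\mathbb R^3$, with standard basis $f_1,f_2,f_3$, let
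$$\Omega=\begin{pmatrix}0&0&0\\0&0&-1\\0&1&0\end{pmatrix},\qquad G=\begin{pmatrix}0&-g&0\\g&-1&0\\0&0&0\end{pmatrix},\qquad D=\begin{pmatrix}1&0&0\\0&1&0\\0&0&-1\end{pmatrix}.$$
Take $A=\omega\Omega$, $U=\chi De^{\omega G}$ and $x_0=u=f_1$. Since $\langle Gx,x\rangle\le0$ for all $x$, both $U$ and the maps $W_n=UV_{\lambda_n}$ have norm at most $\chi$. By (4.1) and (4.3), $\|x_n\|\le\sigma_n$, where $\sigma_n$ belongs to the switching block with the same $\omega$. Hence the resonant block satisfies
$$|Q(x_n)|\le\omega^2\sigma_n^2.\tag{4.5}$$

Suppose now that $\lambda_n\ne\lambda_{n-1}$ for all $n\ge n_0$. We have $DGD=G$, $D\Omega D=-\Omega$ and
$$UV_\lambda=D\big(I+\omega(G-\lambda\Omega)\big)+O(\omega^2).$$
If $\lambda'-\lambda=\pm2g$, it follows that
$$UV_{\lambda'}UV_\lambda=e^{2\omega G_\pm}+O(\omega^2),\qquad G_\pm:=G\pm g\Omega.\tag{4.6}$$
Here $\|e^{tG_\pm}\|\le1$ for $t\ge0$, and
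$$G_\pm(f_1\pm f_3)=0,\qquad G_\pm(f_1\mp f_3)=2gf_2,\qquad G_\pm f_2=-g(f_1\mp f_3)-f_2.$$
On the plane spanned by $f_1\mp f_3$ and $f_2$, the operator $G_\pm$ has trace $-1$ and determinant $2g^2>0$. Thus $e^{tG_\pm}f_1\to\frac12(f_1\pm f_3)$ as $t\to\infty$. Fix $t_0>0$ such that
$$\pm\langle e^{tG_\pm}f_1,f_3\rangle\ge\frac25,\quad\forall t\ge t_0.$$

Let $n\ge n_0$ and $0\le j\le n$. Let $i$ be the largest integer with $2i\le\min\{j,n-n_0\}$. Group the $2i$ leftmost factors of $W_{n-1}\cdots W_{n-j}$ in pairs. Every pair satisfies (4.6), with a sign that depends only on $n$. At most $n_0+1$ factors remain, and each of them moves $f_1$ by $O(\omega)$. All factors have norm at most one, so the errors add up to give
$$W_{n-1}\cdots W_{n-j}f_1=e^{2i\omega G_\pm}f_1+O(\omega+j\omega^2).$$
We have $2i\omega\ge t_0$ whenever $j\ge\lceil t_0/\omega\rceil+n_0+1$. By (4.2), the smaller values of $j$ have total weight $O(1/(\omega T_n))$ in (4.1). Therefore
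$$\|x_n-Ux_n\|\ge(1+\chi)|\langle x_n,f_3\rangle|\ge\frac25-K\Big(\frac1{\omega T_n}+\omega+\omega^2T_n\Big).\tag{4.7}$$

*The direct sum.* Write $N_k=2^{2^k}$. For each $k\ge k_0$ with $\varepsilon_k>0$, and for each of the two values
$$\omega=N_k^{-4/5},\qquad\omega=N_k^{-5/4},$$
take one switching block and one resonant block. Multiply their initial points by $4\varepsilon_k\sqrt{2/c_0}$ and $4\varepsilon_k$, respectively. Form the orthogonal sum of all these blocks and the additional coordinate. Then $\|u\|\le K\|\varepsilon\|_2$. On each summand, either $A$ is injective or $\|U\|<1$, so $S=\{0\}$. The bound on the dimension is clear.

If no such $k$ exists, there is nothing more to prove. Otherwise, run Algorithm 3.1 on the sum. Estimates (4.4) and (4.5) hold whichever steps it selects. They show that, for $n\ge n_0$, the total $Q(x_n)$ is positive if $\lambda_{n-1}=1$ and negative if $\lambda_{n-1}=l$. So the steps do alternate, and (4.7) applies.

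Let $2T_n\in I_k=[N_k,N_k^2)$ with $k\ge k_0$ and $\varepsilon_k>0$. For large $k_0$ we have $n\ge T_n\ge n_0$. Use the first value of $\omega$ if $2T_n\le N_k^{3/2}$, and the second otherwise. In both cases the error term in (4.7) is $O(N_k^{-1/10})$. For large $k_0$, the right side of (4.7) is thus at least $\frac14$. The scaled resonant block then has residual at least $\varepsilon_k$. □

When $\gamma L\le\mu$, the step is constant and this mechanism is unavailable. We use instead the fact, observed in [4], that the extragradient step can increase distances. In the next example these small increases accumulate along the whole orbit.

**Theorem 4.2.** *Let $\gamma L\le\mu$. There are a separable Hilbert space $H=C$, a convex function with $L$-Lipschitz gradient $A$, a linear operator $U$ with $\|U\|\le1$, and points $x_0,u$ with the following properties. We have $0\in S$ and $R\le K\|\varepsilon\|_2$, and Algorithm 3.1 satisfies*
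$$\|x_n-Ux_n\|\ge\varepsilon_k\quad\text{whenever }2T_n\in J_k.$$

*Proof.* Here $\lambda_n\equiv1$. Put $\kappa=L<1$ and $\rho=\kappa^2/8$. We construct one block for each $k$ with $2^k\ge8/\kappa$. Let $N$ be the last index with $T_N<2^k$, and put
$$\omega^2=\frac{\kappa2^{-k}}{32},\qquad\theta=\frac{16\omega^2}\kappa=2^{-k-1},\qquad s_n=1-\theta T_n.$$
Then $\theta\le\omega$, and $s_n\ge\frac12$ for $n\le N$.

Fix $n_0$ with $T_{n_0}\ge16/\rho^2$. Define positive numbers $c_n$ by
$$c_0=\frac{\omega}{\pi_{n_0,n_0}},\qquad c_{n+1}=(1-\alpha_n)\sqrt{c_n^2+\rho^2\omega^2}.$$
Then $c_n^2=\pi_{n,n}^2c_0^2+\rho^2\omega^2\sum_{j\ge1}\pi_{n,j}^2$. By (4.2), $\pi_{n,j}\ge\frac12$ for $j\le(T_n+1)/2$. Hence
$$c_n\ge\frac{\rho\omega}4\sqrt{T_n}\quad\text{if }T_n\ge2.\tag{4.8}$$
Together with the choice of $c_0$, this shows that $c_n\ge\omega$ for all $n$.

*The operator $A$.* Take orthonormal vectors $e,f,a_0,\dots,a_{N+1},b_0,\dots,b_N$, and put $\xi=\theta e+\omega f$. For $0\le n\le N$, define
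$$x_n=s_ne+c_na_n,\qquad g_n=\frac{\kappa\omega}2f-\frac{\kappa\omega}8b_n+\frac{\kappa\omega^2}{4c_n}a_n,\qquad y_n=x_n-\xi-g_n.$$
We apply Lemma 2.4 to the triples
$$\Big(x_n,\ g_n,\ \frac{\kappa\omega^2}4\Big),\qquad(y_n,\ \rho\omega b_n,\ 0),\qquad\Big(0,\ -\xi,\ \frac{3\omega^2}\kappa\Big).$$
For all $m,n\le N$, orthonormality and the bounds on $c_n,s_n,\theta$ give
$$\|g_n-\rho\omega b_m\|^2\le\frac38\kappa^2\omega^2,\qquad\langle g_n,x_n-y_m\rangle\ge\frac{\kappa\omega^2}2,$$
$$\max\{\|\xi+g_n\|^2,\|\xi+\rho\omega b_n\|^2\}\le4\omega^2,\qquad\min\{\langle\xi,x_n\rangle,\langle\xi,y_n\rangle\}\ge\Big(\frac8\kappa-\frac52\Big)\omega^2.$$
Also $\langle g_n,x_n-x_m\rangle=\kappa\omega^2/4$ for $m\ne n$, and $\langle b_n,y_n\rangle=\kappa\omega/8$. The following table lists the resulting bounds for the two sides of (2.1), divided by $\omega^2$.

| $w_i$ | $w_j$ | Left side at least | Right side at most |
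|---|---|---|---|
| $y_m$ | $y_n$, $n\ne m$ | $\kappa^3/64$ | $\kappa^3/64$ |
| $x_m$ | $x_n$, $n\ne m$ | $\kappa/4$ | $5\kappa/64$ |
| $x_m$ | $y_n$ | $\kappa/4$ | $3\kappa/16$ |
| $y_m$ | $x_n$ | $\kappa/4$ | $3\kappa/16$ |
| $0$ | $x_n$ or $y_n$ | $3/\kappa$ | $2/\kappa$ |
| $x_n$ or $y_n$ | $0$ | $5/\kappa-5/2$ | $2/\kappa$ |

Thus (2.1) holds. Let $\psi$ be the interpolating function, and put $\Psi=\psi+\langle\xi,\cdot\rangle-\psi(0)$ and $A=\nabla\Psi$. Then $\Psi(0)=0$, $A0=0$ and
$$x_n-Ax_n=y_n,\qquad z_n=x_n-Ay_n=(s_n-\theta)e-\omega f+(c_na_n-\rho\omega b_n).$$

*The operator $U$.* Define a linear map by
$$Ue=e,\qquad U(c_na_n-\rho\omega b_n)=\sqrt{c_n^2+\rho^2\omega^2}\;a_{n+1}\quad(0\le n\le N),$$
and let it vanish on the orthogonal complement of the vectors on which it has just been defined. It is a partial isometry, and $Uf=0$. The recursions for $T_n$ and $c_n$ give
$$\alpha_ne+(1-\alpha_n)Uz_n=x_{n+1},\quad0\le n<N.$$
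So $x_0,\dots,x_N$ are the iterates of Algorithm 3.1 with $u=e$. Since $Ux_n$ is orthogonal to $a_n$, (4.8) gives
$$\|x_n-Ux_n\|\ge c_n\ge c_*:=\frac{\rho\sqrt\kappa}{32}\quad\text{whenever }2T_n\in J_k.$$

*The direct sum.* For each $k$ with $\varepsilon_k>0$, put $t=\varepsilon_k/c_*$. In the $k$th block, replace $\Psi$ by $t^2\Psi(\cdot/t)$ and multiply $x_0,u$ by $t$. This multiplies the orbit by $t$ and preserves the Lipschitz constant of the gradient. Each of these functions lies between $0$ and $\frac\kappa2\|\cdot\|^2$. Their sum on the orthogonal sum of the blocks is therefore a finite convex function with $\kappa$-Lipschitz gradient.

The step is constant, so the blocks evolve independently and the residual bounds follow. Finally, $0\in S$ implies $\|u-p\|\le\|u\|$. Hence $R\le\|x_0-u\|+\|u\|\le K\|\varepsilon\|_2$. □

**Corollary 4.1.** *Fix $\gamma,l,\mu,L$, and let $Fx=x-u$, $\tau=1$ and $\alpha_n=1/(n+2)$. Let $\mathcal R_N$ be the supremum of $\min_{0\le n\le N}r(x_n)/R$ for Algorithm 3.1, taken over all $H,C,A,U,x_0,u$ that satisfy the assumptions of Section 3 and have $R>0$. Then, as $N\to\infty$,*
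$$\mathcal R_N=\begin{cases}\Theta\big((\log N)^{-1/2}\big),&\gamma L\le\mu,\\[2pt]\Theta\big((\log\log N)^{-1/2}\big),&\gamma L>\mu.\end{cases}$$
*The second order is attained with linear $A,U$ in dimension $O(\log\log N)$. In both cases the last iterate has no rate: for every positive sequence $\delta_n\to0$, some problem satisfies $\limsup r(x_n)/\delta_n=\infty$. All the lower bounds remain valid for any nonincreasing weights in $(0,1)$ that tend to zero, with constants depending on the weights.*

*Proof.* The interval $[0,N]$ meets $\Theta(\log N)$ of the intervals $J_k$ and $\Theta(\log\log N)$ of the intervals $I_k$. The upper bounds therefore follow from Theorem 3.2.

For the lower bounds, apply Theorem 4.1 or Theorem 4.2 with $\varepsilon_k=1$ for the intervals that meet $[0,2N]$, and $\varepsilon_k=0$ for the others. Since $2T_n\le2N$ for $n\le N$, we get $r(x_n)\ge1$ for all these $n$. At the same time, $R^2$ is $O(\log\log N)$ or $O(\log N)$, respectively. The dimension bound is part of Theorem 4.1.

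For the last iterate, choose indices $n_i\to\infty$ such that $\delta_{n_i}\le4^{-i}$ and the numbers $2T_{n_i}$ lie in distinct intervals. Take $\varepsilon_k=2^{-i}$ on the interval containing $2T_{n_i}$, and $\varepsilon_k=0$ on the others. Then $r(x_{n_i})/\delta_{n_i}\ge2^i$. □
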